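# A Short Analysis of the Log-Barrier Function on Degenerate Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wright and Orban on minimizers of the log-barrier function near a solution at which the active constraint gradients may be dependent. The hypotheses are theirs: Lipschitz continuous second derivatives, at least one active constraint, the Mangasarian-Fromovitz constraint qualification, strict complementarity for some multiplier, and second-order sufficiency for every multiplier. For small values of the barrier parameter $\mu$, we obtain a locally unique minimizer, its position to within $O(\mu^2)$, quadratic convergence of Newton's method from a ball of radius proportional to $\mu$, and the limiting tangent of the path of minimizers. The proof rests on a rescaling that makes the stationarity equation nonsingular at $\mu=0$.

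## 1. Introduction

Let $x^*$ be a local solution of the nonlinear program

$$\min f(x)\qquad\text{subject to}\qquad c(x)\ge 0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$ have Lipschitz continuous second derivatives. Our subject is the behavior near $x^*$, for small $\mu>0$, of the barrier function

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x), \tag{1.2}$$

which is defined at the strictly feasible points, those with $c(x)>0$.

Fiacco and McCormick [3] obtain a smooth path of minimizers $x(\mu)$ by applying the implicit function theorem to the primal-dual equations. Besides strict complementarity and second-order sufficiency, they need independent active constraint gradients, without which the limiting Jacobian is singular. Wright and Orban [9] showed that the Mangasarian-Fromovitz constraint qualification (MFCQ) can take the place of independence. Their main result [9, Theorem 3.1] gives a strict local minimizer $x(\mu)=x^*+\mu\zeta+O(\mu^2)$, for an explicit vector $\zeta$. In a ball about $x^*+\mu\zeta$ of radius proportional to $\mu$, this minimizer is unique, and Newton's method converges to it from every starting point. They also prove uniqueness near $x^*$ and the limit $\dot x(\mu)\to\zeta$ [9, Theorems 3.2 and 3.3]. Their proofs use blockwise estimates of the inverse barrier Hessian and bounds on successive Newton steps.

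In this paper we prove all three theorems under the same hypotheses. We substitute $x=x^*+\mu u$ and magnify, by a factor of order $1/\mu$, the component of the barrier gradient that is orthogonal to the active constraint gradients. The resulting equation extends to $\mu=0$, where $\zeta$ is its only solution and its Jacobian is nonsingular. The main theorem then reduces to the textbook local theory of a nonsingular equation.

The closest alternative treatment known to us is that of Grossmann, Klatte, and Kummer [4]. They prove existence and Lipschitzian convergence of the primal-dual solutions by direct estimates and facts from linear and parametric programming, deliberately avoiding Newton techniques. Our argument needs no parametric programming, and it includes the assertion about Newton's method. Okuno [7] extends the approach of [9] to nonlinear semidefinite programs. He remarks that, without nondegeneracy, it is hard to get the path straightforwardly from the implicit function theorem. For (1.1), the rescaling removes this obstacle.

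Several ingredients are borrowed. Dividing the vanishing variables by the path parameter, so as to apply the implicit function theorem at the end of the path, is the device behind the analyticity results of Stoer and Wechs [8] for linear complementarity problems and of Halická [5,6] for linear and semidefinite programs. Dividing a degenerate equation by a small parameter is standard in bifurcation theory; see Crandall and Rabinowitz [1]. For the use of affine invariance in the analysis of Newton's method, see Deuflhard and Heindl [2]. The vector $\zeta$ and the subspace splitting come from [9], and the limiting argument in our Theorem 3.2 condenses their Lemmas 3.4 and 3.5. Our contribution is the rescaled equation (3.2) and the derivation of the theorems from it. No result of these papers is used in the proofs.

Section 2 contains the hypotheses and two elementary facts. Section 3 proves the three theorems, numbered as in [9]. We close with remarks on the hypotheses and on higher smoothness.

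## 2. Assumptions, Notation, and Preliminaries

### 2.1. Assumptions

Let the constraints active at the feasible point $x^*$ be those with $i\le q$. We fix an open ball $\mathcal B$ about $x^*$ on which $f$ and $c$ have Lipschitz continuous second derivatives and $c_i>0$ for $i>q$. Put $a_i=\nabla c_i(x^*)$ and $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$. The set of optimal multipliers is

$$\mathcal S_\lambda=\{\lambda\ge0\mid \mathcal L_x(x^*,\lambda)=0,\ \ \lambda_i=0\text{ for }i>q\}.$$

The following is Assumption 3.1 of [9], with the sign of $p$ reversed.

**Assumption 2.1.** *We have $q\ge1$, and:*

(a) *(MFCQ) there is a vector $p$ with $a_i^Tp>0$ for all $i\le q$;*

(b) *(strict complementarity) some $\lambda\in\mathcal S_\lambda$ has $\lambda_i>0$ for all $i\le q$;*

(c) *(second-order sufficiency) $w^T\mathcal L_{xx}(x^*,\lambda)w>0$ whenever $\lambda\in\mathcal S_\lambda$, $w\ne0$, and $a_i^Tw=0$ for all $i\le q$.*

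### 2.2. Notation

Norms are Euclidean norms and the induced matrix norms. The columns of $U_R$ and $U_N$ are orthonormal bases for the span of $a_1,\dots,a_q$ and for its orthogonal complement, and $\Pi=U_NU_N^T$ is the projector onto the complement. (If the complement is trivial, then $\Pi=0$ and blocks involving $U_N$ are absent.) Since $\mathcal S_\lambda$ is nonempty,

$$\Pi\nabla f(x^*)=0,\qquad \Pi a_i=0\quad(i\le q). \tag{2.1}$$

We also note that

$$P_x(x;\mu)=\mathcal L_x(x,\lambda),\qquad\text{where }\lambda_i=\mu/c_i(x). \tag{2.2}$$

A function $\phi(u,\mu)$ on an open subset of $\mathbf R^n\times\mathbf R$ is called *regular* if it is differentiable in $u$ and both $\phi$ and $\phi_u$ are locally Lipschitz in $(u,\mu)$. Regularity is preserved by sums, by products, and by division by a nonvanishing regular scalar function.

### 2.3. Preliminaries

We begin by constructing the analytic center $\bar\lambda$ of $\mathcal S_\lambda$ and the direction $\zeta$. Let $b=\sum_{i>q}a_i/c_i(x^*)$.

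**Lemma 2.1.** *Under Assumption 2.1, the system*

$$\lambda\in\mathcal S_\lambda,\qquad \lambda_i\,a_i^Tu=1\quad(i\le q), \tag{2.3a}$$

$$\Pi\,[\mathcal L_{xx}(x^*,\lambda)u-b]=0 \tag{2.3b}$$

*has exactly one solution $(u,\lambda)=(\zeta,\bar\lambda)$, and $\bar\lambda$ maximizes $\sum_{i\le q}\log\lambda_i$ over $\mathcal S_\lambda$.*

*Proof.* Every $\lambda\in\mathcal S_\lambda$ satisfies $\sum_{i\le q}\lambda_ia_i^Tp=\nabla f(x^*)^Tp$, so $\mathcal S_\lambda$ is compact by (a). The product $\lambda_1\cdots\lambda_q$ therefore attains a maximum on $\mathcal S_\lambda$, which is positive by (b). Its logarithm is strictly concave, so the maximizer $\bar\lambda$ is unique and is characterized by the Lagrange conditions for the linear constraint $\sum_{i\le q}\lambda_ia_i=\nabla f(x^*)$. These conditions say that (2.3a) holds for some $u$.

For $\lambda=\bar\lambda$, the solutions $u$ of (2.3a) form a translate of the range of $U_N$. Exactly one of them satisfies (2.3b), because $U_N^T\mathcal L_{xx}(x^*,\bar\lambda)U_N$ is nonsingular by (c). ∎

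Equations (2.3) are those that define $\zeta$ in [9, (2.12) and (3.1)].

The second fact is a form of Hadamard's lemma on difference quotients.

**Lemma 2.2.** *Let $g$ be a scalar or vector function with a Lipschitz continuous derivative $g'$ on $\mathcal B$. On the set where $x^*+\mu u\in\mathcal B$, both $g(x^*+\mu u)$ and*

$$g^\sharp(u,\mu)=\begin{cases}[g(x^*+\mu u)-g(x^*)]/\mu,&\mu\ne0,\\ g'(x^*)u,&\mu=0,\end{cases}$$

*are regular.*

*Proof.* The first claim follows from the chain rule. For the second, we have for every $\mu$, including $\mu=0$,

$$g^\sharp(u,\mu)=\int_0^1g'(x^*+t\mu u)\,u\,dt,\qquad g^\sharp_u(u,\mu)=g'(x^*+\mu u).$$

Both expressions are locally Lipschitz. ∎

The lemma applies to $c_i$, $\nabla c_i$, and $\nabla f$.

## 3. The Central Path in Rescaled Variables

We set up the rescaled equation in Section 3.1 and deduce the main theorem in Section 3.2. Uniqueness near $x^*$ and the direction of approach follow in Sections 3.3 and 3.4.

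### 3.1. Motivation and the Rescaled Equation

Write $x=x^*+\mu u$. As $\mu\downarrow0$ with $u$ fixed and $a_i^Tu>0$ for $i\le q$, the gradient $P_x(x;\mu)$ tends to $\nabla f(x^*)-\sum_{i\le q}a_i/(a_i^Tu)$. By (2.1), this limit is annihilated by $\Pi$, so part of the equation $P_x=0$ is lost. To retain it, we multiply by the symmetric positive definite matrix

$$D_\mu=I+\mu^{-1}\Pi$$

before taking the limit.

To express the result in a form that makes sense at $\mu=0$, we work on the open set

$$\Omega=\{(u,\mu)\mid x^*+\mu u\in\mathcal B,\ \ c_i^\sharp(u,\mu)>0\text{ for }i\le q\}.$$

For $\mu>0$, membership in $\Omega$ means that $x$ is a strictly feasible point of $\mathcal B$. For $\mu=0$, it means that $a_i^Tu>0$ for $i\le q$. In particular, $(\zeta,0)\in\Omega$. On $\Omega$ we define

$$\ell_i(u,\mu)=1/c_i^\sharp(u,\mu)\quad(i\le q),\qquad \ell_i(u,\mu)=\mu/c_i(x)\quad(i>q), \tag{3.1}$$

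$$F(u,\mu)=\mathcal L_x(x,\ell)+\Pi\Big[(\nabla f)^\sharp-\sum_{i\le q}\ell_i\,(\nabla c_i)^\sharp-\sum_{i>q}\frac{\nabla c_i(x)}{c_i(x)}\Big]. \tag{3.2}$$

The next lemma collects everything we need to know about $F$.

**Lemma 3.1.** *Under Assumption 2.1, $\ell$ and $F$ are regular on $\Omega$, and the following hold.*

(i) *For $\mu>0$,*

$$F(u,\mu)=D_\mu P_x(x;\mu),\qquad F_u(u,\mu)=\mu D_\mu P_{xx}(x;\mu). \tag{3.3}$$

(ii) *The vector $\zeta$ is the unique zero of $F(\cdot,0)$, and $\ell(\zeta,0)=\bar\lambda$.*

(iii) *All eigenvalues of $J=F_u(\zeta,0)$ are real and positive.*

*Proof.* Regularity follows from Lemma 2.2.

(i) For $\mu>0$ we have $\ell_i=\mu/c_i(x)$ for every $i$, so the first term of (3.2) is $P_x(x;\mu)$. By (2.1), $\Pi(\nabla f)^\sharp=\mu^{-1}\Pi\nabla f(x)$, and likewise for $\nabla c_i$ with $i\le q$. The second term is thus $\mu^{-1}\Pi P_x(x;\mu)$. This gives the first identity, and differentiation in $u$ gives the second.

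(ii) At $\mu=0$ we have $\ell_i=1/(a_i^Tu)$ for $i\le q$, $\ell_i=0$ for $i>q$, and

$$F(u,0)=\mathcal L_x(x^*,\ell)+\Pi\,[\mathcal L_{xx}(x^*,\ell)u-b]. \tag{3.4}$$

The two terms are orthogonal by (2.1). Hence $F(u,0)=0$ exactly when both vanish, that is, when $(u,\ell)$ solves (2.3). The claim follows from Lemma 2.1.

(iii) Differentiating (3.4) at $u=\zeta$, where $\ell_i$ has gradient $-\bar\lambda_i^2a_i$ for $i\le q$, we find

$$J=\Pi\mathcal L_{xx}(x^*,\bar\lambda)+\sum_{i\le q}\bar\lambda_i^2\,\big[a_i+\Pi\nabla^2c_i(x^*)\zeta\big]\,a_i^T.$$

Since $U_R^TJU_N=0$, this matrix is block triangular in the basis $[U_R\ U_N]$. Its diagonal blocks are

$$\sum_{i\le q}\bar\lambda_i^2\,(U_R^Ta_i)(U_R^Ta_i)^T\qquad\text{and}\qquad U_N^T\mathcal L_{xx}(x^*,\bar\lambda)U_N.$$

Both are symmetric positive definite, the first because $a_1,\dots,a_q$ span the range of $U_R$, and the second by (c). ∎

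### 3.2. Existence of Minimizers and Convergence of Newton's Method

The main theorem now follows from the contraction principle and the usual one-step estimate for Newton's method. Put $\bar x(\mu)=x^*+\mu\zeta$.

**Theorem 3.1.** *Under Assumption 2.1, there are positive constants $r$, $M$, and $\chi$ such that the following hold for $\mu\in(0,\chi]$.*

(i) *The ball $\|x-\bar x(\mu)\|\le r\mu$ consists of strictly feasible points at which $P_{xx}(x;\mu)$ is positive definite. It contains exactly one stationary point $x(\mu)$ of $P(\cdot;\mu)$, which is therefore a strict local minimizer and the only local minimizer in the ball.*

(ii) *The function $u(\mu)=(x(\mu)-x^*)/\mu$, extended by $u(0)=\zeta$, has Lipschitz constant $2M$ on $[0,\chi]$. In particular,*

$$\|x(\mu)-\bar x(\mu)\|\le2M\mu^2.$$

(iii) *If $\|x^0-\bar x(\mu)\|\le\chi\mu$, the Newton iterates $x^{j+1}=x^j-P_{xx}(x^j;\mu)^{-1}P_x(x^j;\mu)$ are well defined and converge to $x(\mu)$, with*

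$$\|x^{j+1}-x(\mu)\|\le M\mu^{-1}\|x^j-x(\mu)\|^2.$$

*Proof.* Let $G=J^{-1}F$ and $K=\{u\mid\|u-\zeta\|\le r\}$. By Lemma 3.1(iii) and continuity, we can choose $r>0$ so that $K\times[0,r]\subset\Omega$ and, on this compact set, all eigenvalues of $F_u$ have positive real part and

$$\|I-G_u\|\le\tfrac12,\qquad\text{so that}\qquad\|G_u^{-1}\|\le2. \tag{3.5}$$

Let $M>0$ be a Lipschitz constant for both $G$ and $G_u$ on the same set, and take

$$\chi=\frac{\min\{r,\,1/(2M)\}}{1+4M}.$$

(i) Let $\mu\in[0,\chi]$. By (3.5), the map $u\mapsto u-G(u,\mu)$ has Lipschitz constant $1/2$ on $K$. It moves the center $\zeta$ by $\|G(\zeta,\mu)-G(\zeta,0)\|\le M\mu\le r/2$, so it maps $K$ into itself. Its unique fixed point $u(\mu)$ is the only zero of $F(\cdot,\mu)$ in $K$, and $u(0)=\zeta$. For $\mu>0$, the ball $x^*+\mu K$ is strictly feasible by the definition of $\Omega$, and by (3.3) its only stationary point is $x(\mu)=x^*+\mu u(\mu)$.

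Also by (3.3), $F_u$ is similar to the symmetric matrix $\mu D_\mu^{1/2}P_{xx}D_\mu^{1/2}$. The eigenvalues of this matrix are real, and hence positive by the choice of $r$. Thus $P_{xx}$ is positive definite throughout the ball.

(ii) Subtracting the fixed-point equations for $\mu,\nu\in[0,\chi]$ gives

$$\|u(\mu)-u(\nu)\|\le\tfrac12\|u(\mu)-u(\nu)\|+M|\mu-\nu|,$$

which is the Lipschitz bound. The estimate for $x(\mu)-\bar x(\mu)=\mu\,(u(\mu)-u(0))$ is the case $\nu=0$.

(iii) By (3.3), $P_{xx}^{-1}P_x=\mu\,G_u^{-1}G$. In the variable $u$, the iteration is therefore $u^+=u-G_u(u,\mu)^{-1}G(u,\mu)$. For $u\in K$, Taylor's theorem and (3.5) give

$$\|u^+-u(\mu)\|\le2\,\big\|G(u(\mu),\mu)-G(u,\mu)-G_u(u,\mu)(u(\mu)-u)\big\|\le M\|u-u(\mu)\|^2. \tag{3.6}$$

Consider the closed ball of radius $(1+2M)\chi$ about $u(\mu)$. Since $\|u(\mu)-\zeta\|\le2M\chi$, it contains the starting point $(x^0-x^*)/\mu$ and lies in $K$. Its radius is at most $1/(2M)$, so by (3.6) each step taken from it at least halves the distance to $u(\mu)$. The iterates thus remain in this ball and converge to $u(\mu)$. Multiplying (3.6) by $\mu$ gives the stated rate. ∎

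### 3.3. Uniqueness in a Fixed Neighborhood

Theorem 3.1 gives uniqueness in a ball that shrinks with $\mu$. We now show that stationary points near $x^*$ must lie in that ball.

**Theorem 3.2.** *Under Assumption 2.1, there is $\delta\in(0,\chi]$ such that, for $\mu\in(0,\delta]$, every stationary point $z$ of $P(\cdot;\mu)$ with $\|z-x^*\|\le\delta$ equals $x(\mu)$. Moreover,*

$$\mu/c_i(x(\mu))=\bar\lambda_i+O(\mu),\qquad i=1,\dots,m. \tag{3.7}$$

*In particular, if $\mu_k\downarrow0$ and $z^k\to x^*$, with $z^k$ a local minimizer of $P(\cdot;\mu_k)$, then $z^k=x(\mu_k)$ for large $k$ and $\mu_k/c_i(z^k)\to\bar\lambda_i$ for all $i$.*

*Proof.* The left side of (3.7) is $\ell_i(u(\mu),\mu)$, which is Lipschitz on $[0,\chi]$ and equals $\bar\lambda_i$ at $\mu=0$. This proves (3.7).

If no $\delta$ exists, there are $\mu_k\to0$ and stationary points $z^k\ne x(\mu_k)$ with $z^k\to x^*$. Put $\lambda_i^k=\mu_k/c_i(z^k)>0$. Then $\mathcal L_x(z^k,\lambda^k)=0$ by (2.2), and $\lambda^k_i=O(\mu_k)$ for $i>q$. Hence

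$$\sum_{i\le q}\lambda_i^k\,\nabla c_i(z^k)^Tp=\nabla f(z^k)^Tp+O(\mu_k),$$

and $\{\lambda^k\}$ is bounded by (a). Let $t_k=\|z^k-x^*\|$, which is positive because $q\ge1$. Passing to a subsequence, we have $\lambda^k\to\hat\lambda\in\mathcal S_\lambda$ and $(z^k-x^*)/t_k\to w$ with $\|w\|=1$. For every $i\le q$, it follows that $c_i(z^k)/t_k\to a_i^Tw\ge0$ and

$$\mu_k/t_k=\lambda_i^k\,c_i(z^k)/t_k\ \to\ \hat\lambda_i\,a_i^Tw=:\sigma. \tag{3.8}$$

The left side shows that $\sigma\ge0$ does not depend on $i$.

Suppose that $\sigma=0$. Then

$$\sum_{i\le q}\bar\lambda_i\,a_i^Tw=\nabla f(x^*)^Tw=\sum_{i\le q}\hat\lambda_i\,a_i^Tw=0.$$

Since $\bar\lambda_i>0$ and $a_i^Tw\ge0$, we get $a_i^Tw=0$ for all $i\le q$. Consequently $w^T\mathcal L_x(x^*,\lambda^k)=O(\mu_k)=o(t_k)$, and Taylor's theorem yields

$$0=t_k^{-1}\,w^T\mathcal L_x(z^k,\lambda^k)\ \to\ w^T\mathcal L_{xx}(x^*,\hat\lambda)\,w,$$

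contrary to (c).

So $\sigma>0$, and $u^k=(z^k-x^*)/\mu_k$ converges to $w/\sigma$. By (3.8), $(w/\sigma,0)\in\Omega$. Taking limits in $F(u^k,\mu_k)=0$ gives $F(w/\sigma,0)=0$, so $w/\sigma=\zeta$ by Lemma 3.1(ii). Thus $\|u^k-\zeta\|\le r$ for large $k$, and Theorem 3.1(i) gives $z^k=x(\mu_k)$, a contradiction. ∎

It follows that the uniqueness in Theorem 3.1(i) persists, for small $\mu$, when $r$ is replaced by any fixed positive constant, such as the constant $\chi_1$ of [9, (3.7)].

### 3.4. Direction of Approach

The limiting tangent can be read off from the Lipschitz bound on $u(\cdot)$.

**Theorem 3.3.** *Under Assumption 2.1, the path $x(\cdot)$ is continuously differentiable on $(0,\chi]$, and $\|\dot x(\mu)-\zeta\|\le4M\mu$. In particular, $\dot x(\mu)\to\zeta$ as $\mu\downarrow0$.*

*Proof.* The path is a continuous solution of $P_x(x;\mu)=0$ along which $P_{xx}$ is nonsingular. It is therefore continuously differentiable for $\mu>0$, by the implicit function theorem. Differentiating $x(\mu)=x^*+\mu u(\mu)$ gives

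$$\dot x(\mu)-\zeta=[u(\mu)-u(0)]+\mu\,\dot u(\mu).$$

By Theorem 3.1(ii), each of the two terms has norm at most $2M\mu$. ∎

## 4. Discussion

The barrier Hessian is unbounded as $\mu\downarrow0$, so an analysis in the original variables must track the orders of its blocks through the gradient estimate, the Newton steps, and the derivative of the path. After rescaling, that work reduces to the computation of the single matrix $J$. The $O(\mu^2)$ error, the Newton radius proportional to $\mu$, and the rate constant proportional to $\mu^{-1}$ all come from undoing the substitution $x=x^*+\mu u$.

The proof also shows where the second-order condition is needed. Multipliers other than $\bar\lambda$ enter condition (c) only in the exclusion of $\sigma=0$ in Theorem 3.2. Theorems 3.1 and 3.3 therefore remain true if (c) is assumed for $\lambda=\bar\lambda$ alone.

Wright and Orban [9, Section 5] leave aside the smoothness of the primal-dual path under MFCQ. Suppose, in addition to Assumption 2.1, that $f$ and $c$ are of class $C^k$ near $x^*$ with $k\ge3$. The integral formula in the proof of Lemma 2.2 shows that $\ell$ and $F$ are of class $C^{k-2}$ on a full neighborhood of $(\zeta,0)$. By the implicit function theorem at that point, $u(\mu)$, $x(\mu)$, and the multiplier estimates $\ell(u(\mu),\mu)$ extend across $\mu=0$ as $C^{k-2}$ functions.

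Strict complementarity is essential to this scaling. When it fails, the distance from the barrier minimizers to $x^*$ has order $\mu^{1/2}$ under the hypotheses of [9, Section 4]. We have not revisited those separate results.
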